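\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eop}{\hfill$\square$\medskip}
\def\hat{\widehat}
\def\tilde{\widetilde}

\begin{document}

\title{Auditing the screening step: finite-sample false discovery rate control with asymptotically optimal power in knockoff-assisted variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable selection in the fixed-design Gaussian linear model with more observations than variables is considered. Sarkar and Tang (2022) use knockoffs to split the least squares estimator in two, screen with one part, and apply the Benjamini--Hochberg method to the other. We give nearly all the information to the screening step, and use the rest only to bound the number of unimportant variables in each of a list of candidate sets. The resulting methods control the false discovery rate in finite samples for every design and every screening rule, with unknown noise variance. Suppose that the coefficients are drawn from an unknown distribution with finite variance whose only atom is at zero, and that the average variance inflation factor is bounded. Then, whatever the correlation structure, one of our methods has asymptotic efficiency at least one relative to every method that controls the false discovery rate. The condition on atoms cannot be dropped. In an example our power is near one, while the knockoff filter and all methods with the Sarkar--Tang guarantee have power at most twice the nominal level.
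\end{abstract}

\section{Introduction}

A method for selecting variables should keep the proportion of wrong selections low, and subject to this it should find as many important variables as the data allow. For linear regression there are now several ways of meeting the first requirement in finite samples. This article asks whether they must be paid for in terms of the second.

Consider the model
\begin{equation}\label{model}
Y=X\beta+\epsilon,\qquad \epsilon\sim\cN_n(0,\tau^2I),
\end{equation}
where $X\in\mathbb R^{n\times d}$ is fixed and has rank $d<n$, and $\beta$ and $\tau>0$ are unknown. Write $\Sigma=X'X$, $\Gamma=\Sigma^{-1}$ and $\nu=n-d$. The least squares estimator $\hat\beta\sim\cN_d(\beta,\tau^2\Gamma)$ is independent of $\hat\tau^2=\|Y-X\hat\beta\|^2/\nu$. For a set $S$ of variables, let $V(S)=\#\{j\in S:\beta_j=0\}$ and $T(S)=|S|-V(S)$ count its false and true discoveries. The false discovery rate (FDR) of a method that selects $S$ is the expectation of
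\[
\FDP(S)=V(S)/\max(|S|,1).
\]
The BH method of Benjamini and Hochberg (1995) controls the FDR under positive dependence (Benjamini and Yekutieli, 2001). It can fail for correlated two-sided Gaussian tests (Dobriban, 2026; Lei, 2026).

The knockoff filter of Barber and Cand\`es (2015) is valid for any $\Sigma$. For $n\ge2d$ it constructs $\tilde X$ with $\tilde X'\tilde X=\Sigma$ and $\tilde X'X=\Sigma-D$, where $D$ is diagonal. Sarkar and Tang (2022) observed that
\begin{equation}\label{ST}
(2\Sigma-D)^{-1}(X+\tilde X)'Y\qquad\text{and}\qquad D^{-1}(X-\tilde X)'Y
\end{equation}
are independent estimators of $\beta$, and that the second has independent components. Their Bonferroni-BH method discards the variables whose $p$-values from the first estimator exceed $\sqrt\alpha$. It then runs the BH method at level $\sqrt\alpha$ with the second. Their main theorem bounds its FDR by $\pi_0\alpha$, where $\pi_0$ is the proportion of zero coefficients. A version that estimates $\pi_0$ is justified for large $n$.

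The bound $\pi_0\alpha$ holds when $\tau$ is known, but needs a correction when both steps share a variance estimate. Indeed, let $d=1$ and $\beta=0$, and let $q$ be the probability of passing one step given that estimate. The FDR is then $\E(q^2)>(\E q)^2=\alpha$.

Much of the related work aims at greater power. Biswas and Ramdas (2026) replace the screening indicator by an $e$-value weight and demonstrate gains numerically. Chang et al.\ (2025) give an asymptotic version for high-dimensional random designs. Fithian and Lei (2022) obtain the bound $\pi_0\alpha$ by conditional calibration, which Luo, Fithian and Lei (2022) use to improve the knockoff filter. Sengupta and Janson (2026) construct $p$-value weights that exploit sparsity.

Less is known about optimality. Spector and Fithian (2022) optimize within the class of knockoff filters. Ahn, Lin and Mei (2022) give model-X methods that are conjectured to be nearly optimal for isotropic Gaussian covariates. Li and Fithian (2021) show that for some designs no knockoff filter has appreciable power. They ask whether a hybrid such as the Bonferroni-BH method can keep the strengths of knockoffs without this drawback.

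We give an asymptotic answer by changing the task of the second estimator. Testing each variable separately takes a substantial share of the information in the data. Counting the zero coefficients in a large set takes a vanishing share. This leads to the following results.
\begin{itemize}
\item The FDR is at most $\alpha$ for every $n>d$, with $\tau$ unknown and with an arbitrary screening rule (Theorem \ref{th1}).
\item The count is asymptotically exact (Theorem \ref{th2}). With a suitable screening rule, the method is asymptotically as efficient as the Bayes rule that knows $\tau$ and the distribution of the coefficients. It is therefore at least as efficient as any FDR controlling method (Theorem \ref{th3}).
\item No method with the guarantee $\pi_0\alpha$ can have this property, and our condition on the coefficients cannot be dropped (Theorem \ref{th4}).
\end{itemize}
We know of no published method that combines finite-sample validity with such optimality for general correlated designs. All proofs are in the Supplementary Material at the end of the article.

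\section{Proposed methods}

\subsection{The two estimators}

Fix $\kappa\in(0,1]$, draw $\xi\sim\cN_d(0,\Gamma)$ independently of $Y$, and put
\begin{equation}\label{split}
\hat\beta_1=\hat\beta+\kappa\hat\tau\xi,\qquad
\hat\beta_2(\rho)=\hat\beta-\rho^2\kappa^{-1}\hat\tau\xi .
\end{equation}
Here $\rho$ is a trial value of the unknown ratio $\rho_0=\tau/\hat\tau$. If $\hat\tau=\tau$ and $\rho=1$, this pair has the distribution of \eqref{ST} with the non-diagonal choice $D=2\kappa^2\Sigma/(1+\kappa^2)$. We simulate the added noise instead of extracting it from the residuals, so $n\ge2d$ is not needed. Splits of this type are also used by Rasines and Young (2023) and Leiner et al.\ (2025). When $\kappa$ is small, $\hat\beta_1$ is almost as informative as $\hat\beta$.

Let $\gamma_j=\Gamma_{jj}^{1/2}$, let $\Omega$ be the correlation matrix of $\hat\beta$, and define
\[
Z_j(\rho)=\frac{\hat\beta_{2j}(\rho)}{\hat\tau\gamma_j},\qquad
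\theta_j=\frac{\beta_j}{\hat\tau\gamma_j},\qquad
\sigma^2(\rho)=\rho^2+\frac{\rho^4}{\kappa^2}.
\]
Given $\hat\tau$, the vectors $\hat\beta_1$ and $\hat\beta_2(\rho_0)$ are jointly Gaussian with cross-covariance $(\tau^2-\rho_0^2\hat\tau^2)\Gamma=0$. Hence
\begin{equation}\label{cond}
Z(\rho_0)\mid(\hat\tau,\hat\beta_1)\ \sim\ \cN_d\{\theta,\sigma^2(\rho_0)\Omega\}.
\end{equation}
Fix $\eta\in(0,\alpha)$. Since $\nu/\rho_0^2\sim\chi^2_\nu$, there is a nonrandom equal-tailed interval $[\rho_-,\rho_+]$ that contains $\rho_0$ with probability $1-\eta/2$. Write $\sigma_+=\sigma(\rho_+)$.

\subsection{Screening and auditing}

The screening step produces a list $\cL$ of at most $M$ nonempty sets of variables, where $M$ is fixed in advance. The list may depend in any way on $X$, $\hat\tau$, $\hat\beta_1$ and independent random numbers. For instance, it may pool the sets along a Lasso path with those obtained by thresholding posterior probabilities under several priors. Put $L=\log(4M/\eta)$.

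To count zero coefficients, fix $\omega\ge1$ and let
\[
K_v(x)=2\int_0^1(1-t)\,e^{v\omega^2t^2/2}\cos(\omega tx)\,dt,\qquad
A=\omega e^{\sigma_+^2\omega^2/2}.
\]
If $e\sim\cN(0,v)$, then
\begin{equation}\label{fejer}
\E K_v(x+e)=K_0(x)=\Big\{\frac{\sin(\omega x/2)}{\omega x/2}\Big\}^2 .
\end{equation}
The right side lies in $[0,1]$, equals one at $x=0$, and is at most $4/(\omega x)^2$.

Let $S\in\cL$ have size $s$. Let $\lambda_1\ge\dots\ge\lambda_s$ be the eigenvalues of $\Omega_{SS}$, with orthonormal eigenvectors $q_1,\dots,q_s$, and put $\lambda_{s+1}=0$. Choose a number of factors $r\in\{0,\dots,s\}$ by any rule that depends only on $X$ and $S$. Define
\[
W_S=\Big\{\sum_{i\le r}\sqrt{\lambda_i}\,g_iq_i:\ \|g\|\le\sigma_+(\sqrt r+\sqrt{2L})\Big\},\qquad
v_j=\sum_{i>r}\lambda_iq_{ij}^2\le1 .
\]
The set $W_S$ contains the plausible values of the factor part of the noise. The \emph{audit} of $S$ is
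\begin{equation}\label{audit}
\hat V(S)=\sup_{\rho\in[\rho_-,\rho_+],\ w\in W_S}\ \sum_{j\in S}K_{\sigma^2(\rho)v_j}\{Z_j(\rho)-w_j\}
+A\sigma_+\sqrt{2Ls\lambda_{r+1}},
\end{equation}
truncated to $[0,s]$. Put $\hat T(S)=s-\hat V(S)$.

\medskip
\noindent{\it Method 1.} Screen and audit.
\begin{itemize}
\item[] Step 1. Form the list $\cL$ and compute $\hat V(S)$ for each $S\in\cL$.
\item[] Step 2. Among the sets with $\hat V(S)\le(\alpha-\eta)|S|$, select one with the largest $\hat T(S)$. If there is none, select nothing.
\end{itemize}

Because the FDR is an expectation, the most powerful rule may randomize between sets with different false discovery proportions; see Heller and Rosset (2021) and Nie and Wu (2023) for this phenomenon in two-group models. Our second method allows for it.

\medskip
\noindent{\it Method 2.} Screen, audit and randomize.
\begin{itemize}
\item[] Step 1. As in Method 1.
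\item[] Step 2. Find weights $p_S\ge0$ with $\sum_{S\in\cL}p_S\le1$ that maximize $\sum_Sp_S\hat T(S)$ subject to $\sum_Sp_S\hat V(S)/|S|\le\alpha-\eta$.
\item[] Step 3. Select $S$ with probability $p_S$, and nothing with the remaining probability.
\end{itemize}

\begin{theorem}\label{th1}
Under \eqref{model}, for all $n>d$, $X$, $\beta$ and $\tau$, and for every screening rule,
\[
\PP\{V(S)\le\hat V(S)\ \text{for all } S\in\cL\}\ge1-\eta .
\]
Methods 1 and 2 control the FDR at $\alpha$. Method 1 also satisfies $\PP(\FDP>\alpha-\eta)\le\eta$.
\end{theorem}

\noindent{\it Remark} 1. (i) The ingredients of \eqref{audit} have precedents. Fourier kernels are used to count zero means by Jin (2008) and Carpentier and Verzelen (2019). Principal factors are separated from weakly dependent noise by Fan, Han and Gu (2012). Maximizing over a confidence set for a nuisance parameter follows Berger and Boos (1994). Simultaneous bounds on $V(S)$ are studied by Goeman and Solari (2011).

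(ii) We do not estimate the factors, since that would require an assumption on $\beta$. We maximize over them, and Theorem \ref{th2} shows when this is harmless. With $r=0$, only the maximization over the scalar $\rho$ remains.

(iii) The audit is conservative for small sets. Since $\FDP(S\cup S')\le\FDP(S)+\FDP(S')$, part of the level can be given to another valid method and the two selections merged. If that part tends to zero, the power results below are unaffected.

\section{Power}

Consider a sequence of problems with $d\to\infty$ and $n-d\to\infty$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The columns of $X$ have unit length, and $\mathrm{tr}(\Gamma)=O(d)$.
\item[(A2)] The ratios $b_j=\beta_j/\tau$ are independent of each other and of $\epsilon$, with a fixed distribution $\Pi=(1-\pi)\delta_0+\pi G$. Here $0<\pi<1$, $G(\{0\})=0$, and $G$ has finite variance.
\item[(A3)] Either $G$ has no atoms, or $\lambda_{\max}(\Omega)=d^{o(1)}$.
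\end{itemize}
Assumption (A1) says that the average variance inflation factor is bounded. It allows both $\Sigma$ and $\Gamma$ to have eigenvalues of order $d$. The \emph{power} of a method that selects $S$ is $\E\,T(S)/(\pi d)$, where the expectation includes the draw of $\beta$.

We use the following tuning, which does not involve $\Pi$ or $\tau$:
\begin{equation}\label{tuning}
\omega=\kappa^{-1}=\eta^{-1}=h,\qquad h\to\infty,\qquad h^4=o(\log N),\qquad N=\min(\nu,\log d).
\end{equation}
For each $S$, we let $r$ minimize $(r+L)\lambda_{r+1}$ over the integers $0\le r\le\min(s,\sqrt{Ld})$.

\begin{theorem}\label{th2}
Assume (A1)--(A3) and the tuning above. For every screening rule with $\log M\le d^{4/5}$,
\[
\max_{S\in\cL}|\hat V(S)-V(S)|=o_p(d).
\]
\end{theorem}

Thus, for any fixed $\alpha'<\alpha$, Method 1 makes as many true discoveries, up to $o_p(d)$, as the best listed set whose actual false discovery proportion is at most $\alpha'$.

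We next construct one list that is good for every $\Pi$. It is based on a working distribution $Q$ for a vector $x$ and for $U=\hat\beta_1/\hat\tau$. Let $\mathbb G$ consist of $0$ and the points of $d^{-1/6}(\mathbb Z+\frac12)$ in $[-3\sqrt d,3\sqrt d]$. Under $Q$, the vector $x\in\mathbb G^d$ is drawn by choosing its table of frequencies uniformly and then arranging its entries in a uniformly random order. Independently, $t$ is uniform on $\{1/d,2/d,\dots,5\}$. Finally, $U\sim\cN_d(x,t\Gamma)$. The zero coordinates of $x$ play the role of the null variables.

Put $M_0=\lceil\exp(d^{3/4})\rceil$. For each $1\le s\le d$ and $0\le v\le s$, choose $M_0$ sets of size $s$ one after another, with repetitions allowed and ties broken by a fixed order. Each choice maximizes the $Q$-probability, given $U$, that the new set contains at most $v$ null variables while no earlier choice for this $(s,v)$ does. All these sets together form the \emph{universal list}, for which we take $M=d(d+1)M_0$.

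For $\delta\ge0$, consider the randomized selection rules that know $\Pi$ and $\tau$ and observe \eqref{model} with the noise variance changed to $(1+\delta)\tau^2$. Let $P^*_\delta$ be the supremum of the power over those rules whose FDR, averaged over $\beta$, is at most $\alpha$. This class includes every method that controls the FDR for each $\beta$.

\begin{theorem}\label{th3}
Assume (A1)--(A3) and the tuning above, and use the universal list. Fix any $\delta>0$.
\begin{itemize}
\item[(i)] The power of Method 2 is at least $P^*_\delta-o(1)$.
\item[(ii)] Let $\alpha'<\alpha$, and let $S^*$ be the output of any rule, with or without FDR control, at noise variance $(1+\delta)\tau^2$. The power of Method 1 is at least
\[
(\pi d)^{-1}\,\E\big[T(S^*)\,1\{\FDP(S^*)\le\alpha'\}\big]-o(1).
\]
\end{itemize}
\end{theorem}

\noindent{\it Remark} 2. (i) Multiplying the variance by $1+\delta$ is the same as dividing the information matrix by $1+\delta$. Since $\delta$ is arbitrary, part (i) says that Method 2 has asymptotic efficiency at least one relative to every competitor.

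(ii) By Theorem \ref{th1}, the power of Method 2 is at most $P^*_0$. If $P^*_\delta$ has a limit that is continuous at $\delta=0$, the power therefore converges to the limit of $P^*_0$. The theorem itself needs neither a limit nor a formula for the Bayes rule.

\section{An example}

Fix $\alpha\in(0,1/4)$. Choose $\mu$ with $1-\Phi(\mu/3)<\alpha$, where $\Phi$ is the standard normal distribution function, and put $t_0=(\mu+1)^2/\alpha^2$. For $d\ge2$ and $n>2d$, take a design with
\begin{equation}\label{example}
\Gamma=c_d(I+t_0\one\one'),\qquad c_d=\frac{1+t_0(d-1)}{1+t_0d}.
\end{equation}
This covariance arises when $d$ treatments are compared with a noisy common control. The constant $c_d$ makes $\Sigma_{jj}=1$, so (A1) holds. Let $\pi=1/2$.

\begin{theorem}\label{th4}
Consider the design \eqref{example}.
\begin{itemize}
\item[(i)] Let $G$ be uniform on $[\mu,\mu+1]$. Let $\cL$ consist of the index sets of the $s$ largest coordinates of $\hat\beta_1$, for $s=1,\dots,d$. With the tuning of Section 3, Methods 1 and 2 have power at least $1-\alpha$ for all large $d$.
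\item[(ii)] For the same $G$, every method whose FDR is at most $\pi_0\alpha$ for all $\beta$ has power at most $2\alpha$, even if it knows $\tau$. So does every fixed-design knockoff+ filter at level $\alpha$. Both methods of Sarkar and Tang, with any $D$ and with estimated variance, have power at most $\sqrt\alpha+\alpha$.
\item[(iii)] Let $G$ be the point mass at $\mu$. Then $P^*_1\ge1-\alpha$ for all large $d$, but every method whose FDR is at most $\alpha$ for all $\beta$ has power at most $3\alpha$.
\end{itemize}
\end{theorem}

Part (ii) covers the conditionally calibrated methods of Fithian and Lei (2022), and the nonadaptive method of Biswas and Ramdas (2026) with known variance. It shows that the factor $\pi_0$ has to be given up to obtain Theorem \ref{th3}. Its statement about knockoff filters is an instance of the mechanism found by Li and Fithian (2021). Part (iii) shows that, without (A3), no valid method satisfies the conclusion of Theorem \ref{th3}.

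\section{Concluding Remarks}

Under (A1)--(A3), requiring FDR control in finite samples for every coefficient vector costs nothing in asymptotic efficiency. The two-estimator scheme of Sarkar and Tang attains the optimum once its second step examines sets of variables.

The result has limits. The optimality is asymptotic, it concerns a fixed proportion of important variables, and the convergence allowed by \eqref{tuning} is very slow. We do not claim an advantage over the Bonferroni-BH method when there are few discoveries. The universal list takes exponential time to compute, and the maximization in \eqref{audit} is not convex. Theorems \ref{th1} and \ref{th2} apply equally to inexpensive lists, such as the one in Theorem \ref{th4}. It remains open for which designs an optimal list can be computed in polynomial time.

\section*{Supplementary Material}

We write $\KL$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $C$ for absolute constants. The following published results are used; in them, $g$ is a standard normal vector.
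\begin{itemize}
\item[(F1)] \emph{Gaussian concentration.} If $\phi$ is $c$-Lipschitz, then $\PP\{\phi(g)-\E\phi(g)>c\sqrt{2y}\}\le e^{-y}$ for $y>0$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6).
\item[(F2)] \emph{Talagrand's comparison inequality.} Suppose that a centred process $\Delta(u)$, $u\in W\subset\mathbb R^s$, has increments with sub-Gaussian norm at most $c\|u-u'\|$. Then $\E\sup_W\Delta(u)\le Cc\,\E\sup_W\langle g,u\rangle$ (Vershynin, 2018, Corollary 8.6.3).
\item[(F3)] \emph{Symmetrization and contraction.} If $\phi_j$ are independent bounded random $c$-Lipschitz functions, then
$\E\sup_W\sum_j\{\phi_j(u_j)-\E\phi_j(u_j)\}\le2c\,\E\sup_W\langle\varsigma,u\rangle$,
where $\varsigma$ is a vector of independent fair signs (Ledoux and Talagrand, 1991, Chapters 4 and 6).
\item[(F4)] \emph{Transport inequalities.} A law with relative entropy $k$ with respect to a product law on $\mathbb R^d$ can be coupled with that law at expected Hamming distance at most $\sqrt{dk/2}$ (Marton, 1986). A law with relative entropy $k$ with respect to $\cN_d(0,I)$ can be coupled with it at expected squared distance at most $2k$ (Talagrand, 1996). In particular, its mean has squared length at most $2k$.
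\end{itemize}
Differentiation under the integral sign gives, for $0\le v\le\sigma_+^2$,
\begin{equation}\label{derivs}
|K_v'|\le A,\qquad |K_v''|\le\omega A,\qquad|\partial K_v/\partial v|\le\omega A,\qquad|K_0'|\le\omega .
\end{equation}

\subsection*{S1. Proof of Theorem \ref{th1}}

Condition on $\hat\tau$, $\hat\beta_1$ and $\cL$, and suppose that $\rho_0\in[\rho_-,\rho_+]$. Write $\sigma=\sigma(\rho_0)\le\sigma_+$. For $S\in\cL$, \eqref{cond} gives
\[
Z_S(\rho_0)=\theta_S+f+e,\qquad
f=\sigma\sum_{i\le r}\sqrt{\lambda_i}\,g_iq_i,\qquad
e=\sigma\sum_{i>r}\sqrt{\lambda_i}\,g_iq_i,
\]
with $g$ standard normal. By (F1) applied to $\|(g_1,\dots,g_r)\|$, we have $f\in W_S$ except with probability at most $e^{-L}$.

Since $e_j\sim\cN(0,\sigma^2v_j)$, \eqref{fejer} shows that $\sum_{j\in S}K_{\sigma^2v_j}(\theta_j+e_j)$ has mean $\sum_{j\in S}K_0(\theta_j)\ge V(S)$. By \eqref{derivs}, this sum is a Lipschitz function of $g$ with constant $A\sigma_+\sqrt{s\lambda_{r+1}}$. By (F1), except with probability at most $e^{-L}$,
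\[
V(S)\le\sum_{j\in S}K_{\sigma^2v_j}(\theta_j+e_j)+A\sigma_+\sqrt{2Ls\lambda_{r+1}} .
\]
When both statements hold, the choice $(\rho,w)=(\rho_0,f)$ in \eqref{audit} gives $V(S)\le\hat V(S)$.

Let $\mathcal E$ be the event that $\rho_0\in[\rho_-,\rho_+]$ and that both statements hold for all $S\in\cL$. Then $\PP(\mathcal E^c)\le\eta/2+2Me^{-L}=\eta$. On $\mathcal E$, the false discovery proportion of Method 1 is at most $\alpha-\eta$. The same is true for Method 2 after averaging over Step 3. On $\mathcal E^c$ the proportion is at most one. \eop

\subsection*{S2. Proof of Theorem \ref{th2}}

Since $\PP(\mathcal E)\to1$, it suffices to bound $\hat V(S)-V(S)$ from above on $\mathcal E$. By Chebyshev's inequality, $\rho_\pm=1+O(\sqrt{h/\nu})$. Hence $\sigma_+=O(h)$, and \eqref{tuning} shows that $h$, $\sigma_+$ and $A$ are all $N^{o(1)}$. Also $L=O(d^{4/5})$.

\medskip\noindent\emph{Step 1: the number of factors.} Let $m=(r+L)\lambda_{r+1}$ for the chosen $r$. If $s\le\sqrt{Ld}$, then $m=0$. Otherwise
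\[
d\ge\sum_{0\le i\le\sqrt{Ld}}\lambda_{i+1}\ge m\sum_{0\le i\le\sqrt{Ld}}\frac1{i+L}\ge\frac m2\log\frac dL .
\]
So, uniformly in $S$,
\begin{equation}\label{gap}
\sqrt{(r+L)s\lambda_{r+1}}=O(d/\sqrt{\log d}).
\end{equation}
As $N\le\log d$, the last term of \eqref{audit} is $o(d)$.

\medskip\noindent\emph{Step 2: the variance.} For $\rho\in[\rho_-,\rho_+]$,
\[
|Z_j(\rho)-Z_j(\rho_0)|\le N^{o(1)}\nu^{-1/2}|\xi_j|/\gamma_j,\qquad
|\sigma^2(\rho)-\sigma^2(\rho_0)|\le N^{o(1)}\nu^{-1/2}.
\]
We have $\E\sum_{j\le d}|\xi_j|/\gamma_j\le d$ and $N\le\nu$. By \eqref{derivs}, replacing $\rho$ by $\rho_0$ in \eqref{audit} changes the sum by $o_p(d)$, uniformly in $S$, $\rho$ and $w$.

\medskip\noindent\emph{Step 3: the residual noise.} Condition on $\beta$, $\hat\tau$, $\hat\beta_1$ and $\cL$, with $\rho_0\in[\rho_-,\rho_+]$. In the notation of S1, put
\[
\Delta_S(u)=\sum_{j\in S}\{K_{\sigma^2v_j}(\theta_j+e_j-u_j)-K_0(\theta_j-u_j)\},\qquad u\in2W_S .
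\]
This process is centred by \eqref{fejer}. By \eqref{derivs}, $\Delta_S(u)-\Delta_S(u')$ is a Lipschitz function of $g$ with constant $\omega A\sigma_+\sqrt{\lambda_{r+1}}\|u-u'\|$, so (F1) makes the increments sub-Gaussian. Since $\sum_i\lambda_i=s$,
\[
\E\sup_{u\in2W_S}\langle g,u\rangle\le2\sigma_+(\sqrt r+\sqrt{2L})\sqrt s .
\]
Thus (F2) gives $\E\sup_u\Delta_S(u)\le C\omega A\sigma_+^2\sqrt{(r+L)s\lambda_{r+1}}$.

The supremum is itself Lipschitz in $g$, with constant $A\sigma_+\sqrt{s\lambda_{r+1}}$. Apply (F1) with $y=L$, a union bound over $\cL$, and \eqref{gap}. Outside an event of probability at most $\eta/4$, we obtain $\max_S\sup_u\Delta_S(u)\le o(d)$. On $\mathcal E$ we have $w-f\in2W_S$ for all $w\in W_S$. Therefore, uniformly in $S\in\cL$,
\begin{equation}\label{bias}
\hat V(S)\le V(S)+\sup_{u\in2W_S}\sum_{j\in S}\phi_j(u_j)+o_p(d),\qquad
\phi_j(y)=1\{b_j\ne0\}K_0(\theta_j-y).
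\end{equation}

\medskip\noindent\emph{Step 4: the nonzero coefficients.} Let
\[
R=2\sigma_+\{(Ld)^{1/4}+\sqrt{2L}\}\le d^{9/20+o(1)},\qquad W=\{\Omega^{1/2}g:\|g\|\le R\}.
\]
The restriction of $W$ to the coordinates in $S$ is $\{\Omega_{SS}^{1/2}g:\|g\|\le R\}$, which contains $2W_S$. As $\phi_j\ge0$, the supremum in \eqref{bias} is at most $B=\sup_{u\in W}\sum_{j\le d}\phi_j(u_j)$. This quantity does not depend on $S$.

Now condition only on $\rho_0\in[1/2,2]$. The variables $\theta_j=\rho_0b_j/\gamma_j$ are independent. By (A1), all but $O(d/\sqrt\omega)$ indices have $\gamma_j\le\omega^{1/4}$. For these indices, \eqref{fejer} gives
\begin{equation}\label{small}
\E\phi_j(y)\le4/\omega+G\{z:|z-\gamma_jy/\rho_0|\le2\omega^{-1/4}\}.
\end{equation}
If $G$ has no atoms, the right side tends to zero uniformly in $y$. Then (F3) and $\E\|\Omega^{1/2}\varsigma\|\le\sqrt d$ give
\[
\E B\le\sum_j\sup_y\E\phi_j(y)+2\omega R\sqrt d=o(d).
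\]
If instead $\lambda_{\max}(\Omega)=d^{o(1)}$, we use $B\le\sum_j\phi_j(0)+\omega R\sqrt{d\lambda_{\max}(\Omega)}$. The last term is $o(d)$, and \eqref{small} tends to zero at $y=0$ because $G(\{0\})=0$. So again $\E B=o(d)$. Together with \eqref{bias}, this proves the theorem. \eop

\subsection*{S3. Proof of Theorem \ref{th3}}

Since $G$ has finite variance, $d\,\Pi(|b_1|>\sqrt d)\to0$. We may therefore condition $\Pi$ on $[-\sqrt d,\sqrt d]$, which changes all probabilities, powers and false discovery rates by $o(1)$. In the two lemmas below we also condition on $\rho_0\in[1/2,2]$, and all bounds are uniform in $\rho_0$. Then
\begin{equation}\label{U}
U=\rho_0(b+a_1\Gamma^{1/2}g_1),\qquad a_1^2=1+\kappa^2/\rho_0^2,
\end{equation}
where $g_1$ is standard normal and independent of $b$.

Say that a nonempty set $S$ \emph{beats the list} if every listed set of the same size contains more null variables than $S$. The first lemma shows that this requires much information beyond $U$.

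\begin{lemma}\label{cover}
For any random nonempty set $S$ defined jointly with $(b,U)$,
\[
\PP(S\text{ beats the universal list})\le\frac{I(b;S\mid U)+O(d^{2/3}\log d)}{d^{3/4}-\log(d+1)}
\]
for all large $d$.
\end{lemma}

\noindent\emph{Proof.} Let $\cH$ be the set of null variables. Fix $U$, a number $v$ and a set $S$ of size $s$. Consider the conditional $Q$-probability that $S$ has at most $v$ null variables while none of the sets chosen for $(s,v)$ does. By the greedy rule, it is at most the probability maximized at each of the $M_0$ choices. Those probabilities belong to disjoint events, so it is at most $1/M_0$. Summing over $v$,
\begin{equation}\label{greedy}
Q(S\text{ beats the list}\mid U)\le(d+1)/M_0 .
\end{equation}

Next we compare $Q$ with the true law $P$ of $(\cH,U)$. Round each nonzero $\rho_0b_j$ to one of its two neighbours $x_j$ in $d^{-1/6}(\mathbb Z+\frac12)$, independently and without bias. Put $x_j=0$ when $b_j=0$. Then $x\in\mathbb G^d$, and $x$ has the same zeros as $b$. Let $t$ be a multiple of $1/d$ nearest to $\rho_0^2+\kappa^2\in[1/4,5]$. Let $\tilde P$ be the law of $(\cH,U)$ when $U$ is drawn from $\cN_d(x,t\Gamma)$. By data processing and the formula for the relative entropy of two normal laws,
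\[
\KL(P\|\tilde P)\le\frac1{2t}\E(x-\rho_0b)'\Sigma(x-\rho_0b)+O(1/d)=O(d^{2/3}).
\]
Here the cross terms vanish because the rounding is independent and unbiased, and we used $\Sigma_{jj}=1$.

The vector $x$ is exchangeable, and there are at most $(d+1)^{|\mathbb G|}$ tables of frequencies. Hence $\tilde P\le5d(d+1)^{|\mathbb G|}Q$ as measures for $(\cH,U)$. Since $|\mathbb G|=O(d^{2/3})$, it follows that $\KL(P\|Q)=O(d^{2/3}\log d)$.

Extend $Q$ to $(\cH,U,S)$ by drawing $S$ from its true conditional law given $U$ alone. The relative entropy of the true law of $(\cH,U,S)$ with respect to this extension is
\[
\KL(P\|Q)+I(\cH;S\mid U)\le\KL(P\|Q)+I(b;S\mid U).
\]
For any two laws and any event $F$, we have $P(F)\log\{1/Q(F)\}\le\KL(P\|Q)+\log2$. Apply this to the two laws of $(\cH,U,S)$ and use \eqref{greedy}. \eop

A competitor may let its false discovery proportion vary with the data, so we must match each of its likely outcomes. The second lemma shows that any such outcome can be forced with little extra information. A \emph{competitor} is a rule that observes the model at noise variance $(1+\delta)\tau^2$, and $S^*$ denotes its output.

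\begin{lemma}\label{force}
Fix $\delta>0$ and $c>0$. Let $F$ be an event determined by $(b,S^*)$ with probability at least $c$. For large $d$ there is a coupling of $(b,U)$ with a pair $(\bar b,S)$ such that:
\begin{itemize}
\item[(a)] $(\bar b,S)$ has the conditional law of $(b,S^*)$ given $F$;
\item[(b)] $\E\#\{j:b_j\ne\bar b_j\}=O(\sqrt d)$;
\item[(c)] $I(b;S\mid U)=O(\sqrt d\log d)$.
\end{itemize}
The implied constants depend only on $\delta$ and $c$.
\end{lemma}

\noindent\emph{Proof.} For large $d$ we have $a_2^2:=1+\delta-a_1^2\ge\delta/2$. By sufficiency, we may write
\[
S^*=\mathcal A\{b+\Gamma^{1/2}(a_1g_1+a_2g_2),\,z\},
\]
where $b$, the standard normal vectors $g_1,g_2$, and a random seed $z$ are independent. Let $(\bar b,\bar g_1,\bar g_2,\bar z)$ have their conditional law given $F$, and let $S$ be the corresponding output. This gives (a).

The conditional law has relative entropy at most $k=\log(1/c)$ with respect to the unconditional one. By the chain rule, $k$ also bounds each of the three expected relative entropies for $\bar b$, for $\bar g_1$ given $\bar b$, and for $(\bar g_2,\bar z)$ given $(\bar b,\bar g_1)$.

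We build the coupling in three stages. First couple $b$ and $\bar b$ by the first part of (F4), which gives (b). Next, given $(b,\bar b)$, use the second part of (F4) to couple a standard normal $g_1$ with $\bar g_1$, drawn from its conditional law given $\bar b$. Then $g_1$ is independent of $b$, and $\E\|\bar g_1-g_1\|^2\le2k$. Finally draw $(\bar g_2,\bar z)$ from its conditional law given $(\bar b,\bar g_1)$. Define $U$ by \eqref{U}, and put $\Xi=(b,\bar b,g_1,\bar g_1)$.

Let $J$ be the vector $\bar b-b$ with each entry rounded to the nearest multiple of $1/d$, and put
\[
y=a_2^{-1}\{\Sigma^{1/2}(\bar b-b-J)+a_1(\bar g_1-g_1)\}.
\]
Since $\Sigma_{jj}=1$, we have $\|\Sigma^{1/2}(\bar b-b-J)\|\le\|\bar b-b-J\|_1\le1$. So $\E\|y\|^2=O(1)$. By construction,
\[
S=\mathcal A\{U/\rho_0+J+a_2\Gamma^{1/2}(\bar g_2+y),\,\bar z\}.
\]
The variables $b$, $U$, $J$ and $y$ are functions of $\Xi$. Writing $\mathrm{Ent}$ for Shannon entropy, we obtain
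\[
I(b;S\mid U)\le\mathrm{Ent}(J)+I\{\Xi;(\bar g_2+y,\bar z)\}.
\]

The vector $J$ is described by the number of its nonzero entries, their positions and their values. Each entry takes $O(d^{3/2})$ possible values. By (b), $\mathrm{Ent}(J)=O(\sqrt d\log d)$.

The last mutual information is at most the expected relative entropy of the law of $(\bar g_2+y,\bar z)$ given $\Xi$ with respect to the law of $(g_2,z)$. Let $k_\Xi$ be this relative entropy without the shift $y$, so that $\E k_\Xi\le k$. With the shift it equals
\[
k_\Xi+\langle y,\E(\bar g_2\mid\Xi)\rangle+\|y\|^2/2\le2k_\Xi+\|y\|^2,
\]
because $\|\E(\bar g_2\mid\Xi)\|^2\le2k_\Xi$ by (F4). Its expectation is $O(1)$, which proves (c). \eop

\noindent\emph{Proof of part (i).} Take competitors whose power is $P^*_\delta-o(1)$ and whose averaged FDR is at most $\alpha+o(1)$. Fix $\zeta\le1/4$ with $1/\zeta$ an integer, and divide $[0,1]^2$ into squares of side $\zeta$. Let $F_i$ be the event that $(V(S^*),T(S^*))/d$ lies in the $i$th square and $T(S^*)\ge\sqrt\zeta\,d$. Put $p_i=\PP(F_i)$, and keep only the indices with $p_i\ge\zeta^3$. The discarded events have total probability at most $\zeta$.

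Apply Lemma \ref{force} to a retained $F_i$. By (a) and (b), the pair $(V(S),T(S))/d$, computed under $b$, is within $o_p(1)$ of the $i$th square. By (c) and Lemma \ref{cover}, with probability tending to one the list contains a set $S_i$ with $|S_i|=|S|$ and $V(S_i)\le V(S)$. Thus, with probability tending to one, some listed $S_i$ satisfies
\[
V(S_i)\le v+\tfrac32\zeta d,\qquad T(S_i)\ge u-\tfrac32\zeta d
\]
for all $(v,u)$ such that $(v,u)/d$ is in the $i$th square. This event depends only on $(b,U)$, so its probability does not depend on the coupling.

There are at most $\zeta^{-2}$ indices. By Theorem \ref{th2}, with probability tending to one, for every retained $i$ and every value $(v,u)$ taken by $(V(S^*),T(S^*))$ on $F_i$,
\begin{equation}\label{match}
\hat T(S_i)\ge u-2\zeta d,\qquad
\frac{\hat V(S_i)}{|S_i|}\le\frac{v+2\zeta d}{v+u}\le\frac v{v+u}+2\sqrt\zeta .
\end{equation}
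For the second bound we used that $\hat V/(\hat V+\hat T)$ increases in $\hat V$ and decreases in $\hat T$, and that $u\ge\sqrt\zeta\,d\ge2\zeta d$. Averaging \eqref{match} over the competitor's outcomes gives, for large $d$,
\[
\sum_ip_i\frac{\hat V(S_i)}{|S_i|}\le\alpha+3\sqrt\zeta,\qquad
\sum_ip_i\hat T(S_i)\ge\E\,T(S^*)-4\sqrt\zeta\,d .
\]
The weights $p_i(\alpha-\eta)/(\alpha+3\sqrt\zeta)$ are therefore feasible in Method 2. On $\mathcal E$ we have $T\ge\hat T$ throughout the list. So the power of Method 2 is at least
\[
\frac{\alpha}{\alpha+3\sqrt\zeta}\Big(P^*_\delta-\frac{4\sqrt\zeta}{\pi}\Big)-o(1).
\]
Letting $\zeta\to0$ proves (i).

\medskip\noindent\emph{Proof of part (ii).} Add the requirement $\FDP(S^*)\le\alpha'$ to each $F_i$, and take $2\sqrt\zeta<\alpha-\alpha'$. By \eqref{match}, with probability tending to one every $S_i$ is feasible in Method 1. On this event and $\mathcal E$, the number of true discoveries of Method 1 is at least
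\[
\sum_ip_i\hat T(S_i)\ge\E\big[T(S^*)1\{\FDP(S^*)\le\alpha'\}\big]-4\sqrt\zeta\,d .
\]
Again let $\zeta\to0$. \eop

\subsection*{S4. Proof of Theorem \ref{th4}}

Put $e_0=1-\Phi(\mu/3)<\alpha$.

\medskip\noindent(i) We can write $\hat\beta_1/\tau=b+a(g+\sqrt{t_0}\,g_0\one)$, where $(g_0,g)$ is standard normal and $a^2=c_d(1+\kappa^2/\rho_0^2)\to1$ in probability. The common term does not affect the order of the coordinates. So $S_0=\{j:b_j+ag_j>\mu/2\}$ is on the list whenever it is nonempty. By the law of large numbers,
\[
V(S_0)\le e_0d/2+o_p(d),\qquad T(S_0)\ge(1-e_0)d/2-o_p(d).
\]
Hence $\FDP(S_0)\le e_0+o_p(1)$. By Theorem \ref{th2}, $S_0$ is feasible for both methods with probability tending to one, and both have power at least $1-e_0-o(1)$.

\medskip\noindent(ii) Inverting \eqref{example} gives $\one'\Sigma\one=d/\{1+t_0(d-1)\}\le2/t_0$. Let $P_\beta$ be the law of $Y$. For $|x|\le\mu+1$, Pinsker's inequality bounds the total variation distance as follows:
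\begin{equation}\label{tv}
\mathrm{TV}(P_\beta,P_{\beta-x\tau\one})\le\tfrac12|x|\sqrt{\one'\Sigma\one}\le\alpha .
\end{equation}

Suppose that a method has FDR at most $\pi_0\alpha$ for all $\beta$. If $j$ is the only null variable, then $\PP(j\in S)/d\le\mathrm{FDR}\le\alpha/d$, so $\PP(j\in S)\le\alpha$. For almost every $\beta$ and every $j$ with $\beta_j\ne0$, the vector $\beta-\beta_j\one$ has $j$ as its only zero. By \eqref{tv}, $P_\beta(j\in S)\le2\alpha$, so the power is at most $2\alpha$.

Both methods of Sarkar and Tang select $j$ only if a $t$-test of $\beta_j=0$ rejects at level $\sqrt\alpha$. The same argument bounds their power by $\sqrt\alpha+\alpha$.

For a knockoff filter, $D$ is diagonal and $2\Sigma-D$ is positive semidefinite. Hence $\mathrm{tr}(D)\le2\one'\Sigma\one\le4/t_0$. The vector $(X-\tilde X)'Y\sim\cN_d(D\beta,2\tau^2D)$ is independent of $(X+\tilde X)'Y$ and of the residuals of the augmented model. Its relative entropy with respect to $\cN_d(0,2\tau^2D)$ is $\beta'D\beta/(4\tau^2)\le\alpha^2$. Replacing its mean by zero therefore changes any probability by at most $\alpha$. After this replacement, the sufficiency and antisymmetry properties make the signs of all nonzero knockoff statistics independent and fair, given their absolute values. The argument of Barber and Cand\`es (2015) then applies as if all variables were null, and knockoff+ makes a selection with probability at most $\alpha$. So its actual power is at most $2\alpha$.

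\medskip\noindent(iii) At noise variance $2\tau^2$, subtract from each coordinate of $\hat\beta/\tau$ the average of all coordinates, and add $\mu/2$. This gives $b_j+\sqrt{2c_d}\,g_j+o_p(1)$, with a remainder common to all $j$. Select the variables for which this quantity exceeds $\mu/2$. As in (i), and because $2\sqrt2<3$, this rule has averaged FDR at most $e_0+o(1)$ and power at least $1-e_0-o(1)$. So $P_1^*\ge1-\alpha$ for large $d$.

On the other hand, the null variables of $\beta$ and of $\beta-\mu\tau\one$ form complementary sets. The false discovery proportions of $S$ under these two vectors therefore add up to $1\{S\ne\emptyset\}$. If the FDR is at most $\alpha$ under both, \eqref{tv} gives $P_\beta(S\ne\emptyset)\le3\alpha$. Hence the power is at most $3\alpha$. \eop

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
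\item Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc.} B 57.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Am. Statist. Assoc.} 89.
\item Biswas, A. and Ramdas, A. (2026). Improving the adjusted Benjamini--Hochberg method using e-values in knockoff-assisted variable selection. arXiv:2602.11610.
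\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47.
\item Chang, J., Li, C., Tang, C. Y. and Zhu, Z. (2025). Controlling the false discovery rate in high-dimensional linear models using model-X knockoffs and $p$-values. arXiv:2505.16124.
\item Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
\item Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Am. Statist. Assoc.} 107.
\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50.
\item Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.
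\item Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. R. Statist. Soc.} B 83.
\item Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Statist. Soc.} B 70.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.
\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Am. Statist. Assoc.} 120.
\item Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
\item Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32.
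\item Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.
\item Sarkar, S. K. and Tang, C. Y. (2022). Adjusting the Benjamini--Hochberg method for controlling the false discovery rate in knockoff-assisted variable selection. \emph{Biometrika} 109. We refer to the version arXiv:2102.09080.
\item Sengupta, S. and Janson, L. (2026). Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122.
\item Spector, A. and Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
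\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
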